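\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\overline{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rf}{R_{\mathrm{full}}}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title{Record-Wise Privacy: The Gray-Wyner System Beyond the G\'acs-K\"orner Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gray-Wyner system delivers $K$ correlated finite memoryless sources to $K$ decoders. If each decoder must have maximal equivocation about the whole block, only the G\'acs-K\"orner common information can be exploited. Here privacy is required instead for every group of $t$ records, chosen by the decoder after it has seen its messages. It is shown that for every source and every $\epsilon>0$ there is a $c>0$ such that groups of $n^{c}$ out of $n$ records can be protected, for large $n$, with private rates $\epsilon$ and a common rate within $\epsilon$ of the joint entropy. Protection means that, with probability $1-\epsilon$ and outside $\epsilon n$ exceptional records, every such group leaks at most $\epsilon$ bits per record. It holds against every coalition of decoders. For full-support sources and single decoders, no exceptional records are needed. For $t=n^{o(1)}$, the achievable rate tuples that sum to the joint entropy are characterized. Protecting a fixed fraction $\alpha$ of the records is shown to cost at least $\alpha$ times the penalty for full privacy.
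\end{abstract}

\section{Introduction}

A database is often distributed column by column. A hospital, for instance, may send diagnoses to a registry, prescriptions to a pharmacy and charges to an insurer. The columns are strongly correlated, so joint compression would save much bandwidth. However, no recipient should learn more about a patient, or a group of patients, than its own column implies.

\bigskip

Tandon, Sankar and Poor \cite{TSP} treat this conflict in the Gray-Wyner system \cite{GW}, where the components of $\X=(X_1,\ldots,X_K)$ reach their decoders over one common link and $K$ private links. They measure privacy by the equivocation of the entire block. It follows from their Theorems 1 and 2 that the least total rate at maximal equivocation is
\begin{equation}
\Rf=\sum_{k=1}^{K}H(X_k)-(K-1)C,
\end{equation}
where
\begin{equation}
C=\max\{I(\X;W): I(\X;W|X_k)=0\text{ for all }k\} \label{defC}
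\end{equation}
is the $K$-variable G\'acs-K\"orner common information \cite{GK}. Without privacy, the total rate $H(\X)$ suffices. The least common rate that attains it is Wyner's common information $B$ \cite{Wyner,LXC}, the minimum of $I(\X;W)$ over all $W$ that make the $X_k$ conditionally independent. Since $C=0$ for every source of full support, privacy usually removes the whole gain of joint compression.

\bigskip

We ask whether this loss persists when the object to be protected is a group of records. The decoder may inspect its messages and then select any $t$ of the $n$ records. Its posterior on them should be close to the one that its own column dictates. How large can $t$ be at total rate $H(\X)$?

\bigskip

The closest earlier notion is the symbol secrecy of Calmon \emph{et al.} \cite{Calmon}, who hide all small sets of symbols with a short key and linear codes. Short keys also suffice for some distortion-based measures of secrecy \cite{SC}. In those works the adversary is an outsider. In private local decoding \cite{CTV} it is the decoder, but it reads only part of the codeword. Our adversary reads the whole common message and decodes a whole correlated column. If the records are masked by an ordinary $t$-wise independent sequence with a short seed, that column will in general reveal the seed. Cryptographers have studied the expansion of short seeds into long correlated strings, mainly for linear or additively shared correlations and under computational assumptions \cite{GI,PCG}. Codes with a multiplication property give unconditional results for oblivious transfer \cite{IKOS}. We know of no earlier unconditional construction that meets our requirement for an arbitrary joint distribution.

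\bigskip

We show that, for every source, polynomially large groups can be protected against all coalitions at rates close to $(H(\X),0,\ldots,0)$, apart from a small fraction of exceptional records. The main tool is a card shuffle whose swaps are controlled by random polynomials of rapidly growing degree. For $t=n^{o(1)}$ we then find all achievable ways to divide the total rate $H(\X)$ among the links, and this leads to a common information $G\geq B$. For a generic source, the conclusion of \cite{TSP} is reversed: privacy at the least total rate forces the \emph{private} rates to vanish. We also prove that linear $t$ has a positive cost whenever $C<B$. The threshold $t=o(n)$ is exact for symmetric binary sources, and for all sources with $C<B$ if the group is named in advance.

\bigskip

Section \ref{sec:model} defines record-wise privacy, and Section \ref{sec:main} contains the coding theorems and converses. Section \ref{sec:ex} compares them with earlier notions and treats examples. Section \ref{sec:end} lists what remains open. The construction is in the appendix.

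\section{System Model}\label{sec:model}

Let $K\geq2$. The records $\X(1),\ldots,\X(n)$ are independent with law $P$, whose support is a finite set $\cX\subseteq\cX_1\times\cdots\times\cX_K$. The source has \emph{full support} if $\cX$ is the whole product. Let $p=\min_{x\in\cX}P(x)$. For $A\subseteq[n]$ we write $\X(A)$ for the records in $A$, and for $S\subseteq[K]$ we write $X_S$ for the components in $S$. Logarithms are binary.

The encoder may use private randomness, and no keys are shared beforehand. It maps $\X^n$ to messages $J_0,\ldots,J_K$, where $J_k$ takes at most $2^{nR_k}$ values. Decoder $k$ estimates $X_k^n$ from $(J_0,J_k)$. An error occurs if any estimate is wrong.

The \emph{view} of a coalition $S$ is $V_S=(J_0,J_S,X_S^n)$. The leakage of a view $v$ on a group $A$ is
\[
\lambda(A|v)=D\Big(P_{\X(A)|V_S=v}\,\Big\|\,\prod_{i\in A}P(\cdot\,|x_S(i))\Big).
\]

\begin{definition}\label{def:priv}
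A code is \emph{$(t,\epsilon)$-private against $S$} if, with probability at least $1-\epsilon$, the view $v$ admits a set $\cE_v$ of at most $\epsilon n$ \emph{exceptional records} such that
\[
\lambda(A|v)\leq\epsilon|A|\quad\text{for all }A\subseteq[n]\setminus\cE_v,\ |A|\leq t.
\]
\end{definition}

Let $t=(t_n)$ be a sequence of integers with $1\leq t_n\leq n$. The region $\cR(t)$ consists of the nonnegative tuples $(R_0,\ldots,R_K)$ with the following property. For every $\epsilon>0$ and all large $n$, some code with rates at most $R_k+\epsilon$ and error probability at most $\epsilon$ is $(t_n,\epsilon)$-private against each single decoder.

By the chain rule, adding a record to $A$ increases $\lambda(A|v)$ by at most $\log(1/p)$. Let $A$ be a uniform set of size $s\leq t$, independent of everything else. Averaging $\lambda(A|V_S)$ shows that Definition \ref{def:priv} implies
\begin{equation}
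I(\X(A);V_S\,|\,X_S(A),A)\leq s\epsilon\big(1+2\log(1/p)\big). \label{avg}
\end{equation}
Our converses use privacy only through (\ref{avg}), with $|S|=1$.

\begin{remark}
For $t=n$, (\ref{avg}) says that the equivocation in \cite{TSP} is asymptotically maximal. That criterion also permits a vanishing fraction of the records to be exposed.
\end{remark}

\section{Main Contributions}\label{sec:main}

\subsection{Privacy at the Joint Entropy}

The following theorem is our main result. Its proof occupies the appendix.

\begin{theorem}\label{th1}
For every source and every $\epsilon>0$ there is a $c>0$ such that the following holds for all large $n$.

(a) There is a code with error probability at most $\epsilon$ and
\begin{equation}
R_0\leq H(\X)+\epsilon,\qquad R_k\leq\epsilon,\quad k=1,\ldots,K, \label{rates}
\end{equation}
that is $(n^c,\epsilon)$-private against every coalition.

(b) If the source has full support, there is a code with the same rate and error bounds that is $(n^c,\epsilon)$-private against every single decoder, with no exceptional records.

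Both codes err only when the encoder announces an abort on the common link.
\end{theorem}

\begin{remark}
By Fano's inequality, any code with these rate and error bounds has $H(\X^n|J_0)=O(\epsilon n)$. Thus the block equivocation is almost as small as possible, while the posterior on each protected group is almost ideal.
\end{remark}

\subsection{Common Information under Record-Wise Privacy}

Theorem \ref{th1} makes it meaningful to pose Wyner's problem with a privacy constraint.

\begin{definition}
For $t_n=n^{o(1)}$, let $G$ be the least $R_0$ among the tuples in $\cR(t)$ with $R_0+\cdots+R_K=H(\X)$.
\end{definition}

Write $X_{-k}$ for the components other than $X_k$. Let $T_k=P_{X_{-k}|X_k}(\cdot\,|X_k)$ be the minimal sufficient statistic of $X_k$ for $X_{-k}$, called the dependent part in \cite{WW}.

\begin{theorem}\label{th2}
Let $t_n=n^{o(1)}$. A nonnegative tuple with sum $H(\X)$ lies in $\cR(t)$ if and only if
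\begin{equation}
R_k\leq H(X_k|T_k),\qquad k=1,\ldots,K. \label{box}
\end{equation}
These tuples are also achievable with privacy against all coalitions. In particular,
\[
G=H(T_1,\ldots,T_K).
\]
\end{theorem}

\begin{IEEEproof}
For each $k$, let $U_k$ be either $T_k$ or $X_k$, and let $U=(U_1,\ldots,U_K)$. The Markov chains $X_k-U_k-X_{-k}$ give $P(x|u)=\prod_kP(x_k|u_k)$. Hence
\[
H(\X)=H(U)+\sum_kH(X_k|U_k).
\]
Send $U^n$ by Theorem \ref{th1}(a), and describe $X_k^n$ given $U_k^n$ on link $k$ at rate $H(X_k|U_k)+\epsilon$.

Given $U_S^n$, the sequence $X_S^n$ is independent of $U^n$ and of the messages of the first code. The posterior and the ideal law of $\X(A)$ therefore arise from those of $U(A)$ by appending the same channel, and the leakage is unchanged. This achieves the vertices of the box (\ref{box}). The leakages of independent codes on disjoint segments add, so time sharing achieves the whole box.

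In this and later converses, $o(1)$ denotes a term that vanishes as $n\to\infty$ and then $\epsilon\to0$. We have
\begin{equation}
\begin{aligned}
R_0&\geq\tfrac1nI(\X^n;J_0)-o(1),\\
R_j&\geq\tfrac1nH(X_j^n|J_0)-o(1),\quad j=1,\ldots,K,
\end{aligned}\label{fano}
\end{equation}
where the second line is Fano's inequality. Add these bounds except for the one with $j=k$, and subtract the result from $H(\X)$. This gives
\begin{align*}
R_k&\leq\tfrac1nH(X_k^n|J_0,X_{-k}^n)+o(1)\\
&\leq\tfrac1nH(X_k^n|J_0)+o(1)\leq R_k+o(1).
\end{align*}
Let $i$ be uniform on $[n]$, put $W=(J_0,i,X_k^{i-1})$, and write $\X$ for $\X(i)$. The preceding chain yields $R_k=H(X_k|W)+o(1)$ and
\[
I(X_k;X_{-k}|W)\leq\tfrac1nI(X_k^n;X_{-k}^n|J_0)=o(1).
\]
Also, (\ref{avg}) with $s=1$ yields $I(W;X_{-k}|X_k)=o(1)$.

By Pinsker's inequality, both $P_{X_{-k}|W}$ and $T_k$ are at expected distance $o(1)$ from $P_{X_{-k}|W,X_k}$. Since $T_k$ takes finitely many fixed values, the value nearest to $P_{X_{-k}|W}$ equals $T_k$ with probability $1-o(1)$. Thus $H(T_k|W)=o(1)$, and (\ref{box}) follows from $H(X_k|W)\leq H(X_k|T_k)+H(T_k|W)$.
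\end{IEEEproof}

\subsection{Protecting a Fixed Fraction of the Records}

The penalty found in \cite{TSP} reappears when $t$ is linear in $n$.

\begin{proposition}\label{prop1}
Suppose that $t_n\geq\alpha n$ for infinitely many $n$, where $\alpha>0$. Then every tuple in $\cR(t)$ satisfies
\[
R_0+\cdots+R_K\geq H(\X)+\alpha\big(\Rf-H(\X)\big).
\]
Moreover, $\Rf>H(\X)$ if and only if $C<B$.
\end{proposition}

\begin{IEEEproof}
Let $A=\{i_1<\cdots<i_s\}$ be a uniform set of size $s=\lceil\alpha n\rceil$, and let $q$ be uniform on $[s]$. Write $\X$ for $\X(i_q)$, and put
\[
W=(J_0,A,q,\X(i_1),\ldots,\X(i_{q-1})).
\]
Then
\begin{equation}
\begin{aligned}
sH(\X|W)&=H(\X(A)|J_0,A),\\
sH(X_k|W)&\leq H(X_k(A)|J_0,A).
\end{aligned}\label{single}
\end{equation}
Together with (\ref{avg}), these give $I(\X;W|X_k)=o(1)$ for every $k$. The support lemma \cite{CK} bounds the alphabet of $W$ while preserving $P$, these $K$ quantities and $I(\X;W)$. Compactness and (\ref{defC}) then give
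\begin{equation}
I(\X;W)\leq C+o(1). \label{nearC}
\end{equation}

By (\ref{fano}), the total rate is at least
\[
H(\X)+\frac1n\Big[\sum_kH(X_k^n|J_0)-H(\X^n|J_0)\Big]-o(1).
\]
The bracket is the average divergence between a joint law and the product of its marginals, so it cannot increase under restriction to $A$. By (\ref{single}), it is at least $s$ times
\begin{align*}
&\sum_kH(X_k|W)-H(\X|W)\\
&\qquad\geq\sum_kH(X_k)-H(\X)-(K-1)I(\X;W).
\end{align*}
The bound now follows from (\ref{nearC}).

For a $W$ that attains $C$, we have $\Rf-H(\X)=\sum_kH(X_k|W)-H(\X|W)\geq0$. If this vanishes, then $B\leq C$. Conversely, recall from \cite[Props. 2 and 3]{TSP} that $C\leq I(X_j;X_k)\leq B$ for $j\neq k$. If $B=C$ and $W$ attains $B$, then
\[
C\leq I(X_j;X_k)\leq I(X_k;W)\leq C.
\]
Hence $H(\X)=C+\sum_kH(X_k|W)=\Rf$.
\end{IEEEproof}

\begin{proposition}\label{prop2}
For every source of full support there is an $\alpha<1$ such that, if $t_n\geq\alpha n$, every tuple in $\cR(t)$ has total rate at least $\sum_kH(X_k)$.
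\end{proposition}

\begin{IEEEproof}
Consider the channel that replaces each component by a uniform letter, independently and with a small probability. Its inverse is close to the identity, so $P$ is its output law for some positive input law $Q$. Call the input $Y$. The $X_k$ are independent given $Y$, and $P(y|x)\geq\theta Q(y)$ for some $\theta>0$.

Generate $Y^n$ from $\X^n$ memorylessly. Each $Y(i)$ can be drawn, with probability $\theta$, without looking at $\X(i)$. Fix $\alpha\in(1-\theta,1)$. With probability tending to one, the set of records that are looked at can be enlarged to a uniform set $A$ of size $\lceil\alpha n\rceil$. Since $C=0$, (\ref{nearC}) gives
\[
\tfrac1nI(Y^n;J_0)\leq\tfrac1nI(\X(A);J_0|A)+o(1)=o(1).
\]
By conditional independence,
\begin{align*}
\sum_kI(X_k^n;J_0)&\leq KI(Y^n;J_0)+I(\X^n;J_0|Y^n)\\
&=(K-1)I(Y^n;J_0)+I(\X^n;J_0).
\end{align*}
Substituting this into the sum of the bounds (\ref{fano}) completes the proof.
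\end{IEEEproof}

\section{Comparison and Examples}\label{sec:ex}

The $X_k$ are independent given $(T_1,\ldots,T_K)$, so the ordering in \cite{TSP} extends to
\[
C\leq B\leq G\leq H(\X).
\]
For a generic source, $C=0$ and $T_k$ determines $X_k$. Maximal equivocation then makes the common link useless. By contrast, $(H(\X),0,\ldots,0)$ is the only tuple of least total rate that protects groups of size $n^{o(1)}$.

\begin{example}
Let $(X_1,X_2)$ be uniform on $\{00,01,10\}$. Here $C=0$ and $\Rf=2h(1/3)\approx1.837$, where $h$ is the binary entropy. Groups of size $n^{o(1)}$ can be protected at total rate $G=\log3\approx1.585$.
\end{example}

For sources with additive noise, an expander argument in the manner of \cite{SS} reaches the limit set by Proposition \ref{prop1}.

\begin{example}
Let $X_k=X_0\oplus N_k$, where $X_0\sim\mathrm{Ber}(1/2)$ and $N_k\sim\mathrm{Ber}(q_k)$ are independent, and $0<q_k<1/2$. Then
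\[
(H(\X),0,\ldots,0)\in\cR(t)\iff t_n=o(n).
\]
\end{example}

\begin{IEEEproof}
Necessity follows from Proposition \ref{prop1}, since $C=0<B$. For sufficiency we use Lemma \ref{lem:code} of the appendix. It is enough to construct, for each $\delta$ and some $\alpha>0$, an $(m,\alpha m,\delta)$-key against single decoders for all large $m$.

Fix a large $\ell$. Let $\mu$ be the source law with parameters $q_k'$, where $(1-2q_k')^\ell=1-2q_k$. Its convolution powers satisfy $\mu^{*\ell}=P$, and $\mu^{*j}\to P$ as $\ell\to\infty$ for $\ell-4\leq j\leq\ell$. Draw $m'=\lfloor\delta m\rfloor$ independent samples from $\mu$, and let seed $k$ consist of their $k$th bits. Give each $i\in[m]$ a list of $\ell$ indices in $[m']$, and let $Z(i)$ be the sum of the listed samples.

For random lists, the probability that some $s$ lists contain at most $(\ell-2)s$ distinct indices is at most
\[
\binom ms2^{\ell s}(\ell s/m')^{2s}\leq(\kappa s/m)^s,
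\]
where $\kappa=\kappa(\ell,\delta)$. The expected number of intersecting pairs of lists is $O(m)$. For small $\alpha$, we may thus fix lists with $O(m)$ intersecting pairs for which the first event occurs for no $s\leq\alpha m$. Chebyshev's inequality then shows that $Z$ is typical with probability tending to one.

If $|A|\leq\alpha m$, more than $(\ell-4)|A|$ indices occur exactly once in the lists of $A$, so some list contains $\ell-4$ of them. By removing such lists one at a time, we can order $A$ so that every record uses $\ell-4$ samples that no earlier record uses.

Let $\Delta(x)=(x_j\oplus x_k)_{j\neq k}$. Under $\mu$ and under $P$, $\Delta$ is independent of the $k$th bit. So $\Delta(Z(A))$ is independent of seed $k$, and the leakage is its divergence from $|A|$ independent copies of $\Delta(\X)$. Its entropy is at least $|A|$ times that of $\Delta$ under $\mu^{*(\ell-4)}$. Each $Z(i)$ has law $\mu^{*j}$ for some $\ell-4\leq j\leq\ell$. Writing the divergence as cross-entropy minus entropy bounds it by $\delta|A|$ for large $\ell$.
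\end{IEEEproof}

In the symbol secrecy of \cite{Calmon}, the group is fixed before encoding. For this kind of privacy, the same threshold is reached for every source.

\begin{proposition}\label{prop3}
For every source and $\epsilon>0$ there is an $\alpha>0$ such that, for large $n$, some code with rates (\ref{rates}) and error probability at most $\epsilon$ satisfies
\[
I(\X(A);V_S|X_S(A))\leq\epsilon|A|
\]
for every $S$ and every fixed $A$ with $|A|\leq\alpha n$.
\end{proposition}

\begin{IEEEproof}
Fix a code from Theorem \ref{th1}(a), with a small parameter $\delta$ and length $n_0$. Arrange the records in $n_0$ rows of equal length, and send the remainder privately. Shift each row cyclically by an independent uniform amount, and permute the rows at random. Announce these choices with $O(\log n)$ common bits. Apply the code to each column, and send the aborted columns privately. Allowing for a fraction $2\delta$ of aborted columns adds $O(\delta)$ to the rates and makes the error probability vanish.

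Given the announced choices, the columns are independent. A record of $A$ shares its column with another record of $A$ with probability at most $2\alpha n_0$, and its position in the column is uniform. By (\ref{avg}) with $s=1$, the leakage is at most $|A|\,(O(\delta)+2\alpha n_0\log|\cX|)$.
\end{IEEEproof}

Privacy for all fixed groups implies (\ref{avg}), so Proposition \ref{prop1} applies to it as well. When $C<B$, fixed groups of size $t_n$ can therefore be protected at total rate $H(\X)$ exactly when $t_n=o(n)$.

\section{Concluding Remarks}\label{sec:end}

The G\'acs-K\"orner limit on private joint compression disappears, for every finite source, when the protected groups have size $n^{o(1)}$. Two questions remain open. First, the exponent $c$ in Theorem \ref{th1} is very small and depends on $P$ and $\epsilon$. For general sources and groups chosen after decoding, we do not know whether every $t=o(n)$ is possible. Second, we do not know whether exceptional records can be avoided for coalitions, or for sources without full support.

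\section{Appendix: Proof of Theorem \ref{th1}}

The private links carry short seeds, which expand into an artificial table of records. The common link carries a permutation that turns this table into the true one. The use of a random instance of a correlation as a pad for a given instance goes back to Beaver \cite{Beaver}. Call a word \emph{typical} if each of its empirical frequencies is within $\delta$ of that under $P$.

\begin{definition}
An \emph{$(m,t,\delta)$-key} consists of a random word $Z\in\cX^m$ and seeds $\Sigma_1,\ldots,\Sigma_K$ of at most $\delta m$ bits each, such that $\Sigma_k$ determines $Z_k^m$, and $Z$ is typical with probability at least $1-\delta$. It is a key \emph{against $S$} if, with probability at least $1-\delta$, the value of $\Sigma_S$ admits an exceptional set $\cE$ with $|\cE|\leq\delta m$ such that
\begin{equation}
D\Big(P_{Z(A)|\Sigma_S}\,\Big\|\,\prod_{i\in A}P(\cdot\,|Z_S(i))\Big)\leq\delta|A| \label{key}
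\end{equation}
for all $A\subseteq[m]\setminus\cE$ with $|A|\leq t$.
\end{definition}

\subsection{From Keys to Codes}

\begin{lemma}\label{lem:code}
Let $\epsilon>0$, and let $\delta>0$ be small enough. For large $n$, let $m=n-\lceil\sqrt\delta\,n\rceil$ and $t\leq\delta n$. Every $(m,t,\delta)$-key yields a code with rates (\ref{rates}) that errs only by a public abort, with probability at most $\epsilon$. If the key is a key against $S$, the code is $(t,\epsilon)$-private against $S$, with exceptional sets no larger than those of the key.
\end{lemma}

\begin{IEEEproof}
In this proof, $o(1)$ tends to zero with $\delta$, uniformly in large $n$, the group and the view.

\emph{Codebook:} Draw $M=\lceil2^{n(H(\X)+\epsilon/2)}\rceil$ independent uniform permutations $\pi_j$ of $[n]$. A typical type class $\mathcal T$ has size at most $2^{n(H(\X)+\epsilon/4)}$. By the Chernoff and union bounds, we can fix the permutations so that
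\begin{equation}
1-\delta\leq\frac{|\mathcal T|}{M}\,\big|\{j:\pi_jy=x\}\big|\leq1+\delta \label{list}
\end{equation}
for every such $\mathcal T$ and all $x,y\in\mathcal T$.

\emph{Encoding:} Draw the key independently of the source. Abort, sending nothing else, unless both $\X^n$ and $Z$ are typical. An abort has probability at most $2\delta$. Otherwise the count vectors $\tau$ of $\X^n$ and $\sigma$ of $Z$ satisfy
\begin{equation}
\Big|\frac{\tau(x)-\sigma(x)}{n-m}-P(x)\Big|\leq2\sqrt\delta<p,\quad x\in\cX. \label{left}
\end{equation}
Draw a uniform word $L$ with counts $\tau-\sigma$. Choose $J_0$ uniformly among the $j$ for which $\pi_j$ maps the concatenation $(Z,L)$ to $\X^n$. Send $J_k=(\Sigma_k,L_k)$, where $L_k$ is the $k$th component of $L$. The private rates are $O(\sqrt\delta)$.

\emph{Decoding:} Decoder $k$ applies $\pi_{J_0}$ to $(Z_k^m,L_k)$.

\emph{Privacy:} Fix a view without an abort. Assume that its seeds satisfy (\ref{key}) outside an exceptional set $\cE$, and that $\Pr(Z\text{ is atypical}\,|\,\Sigma_S)\leq\sqrt\delta$. By Markov's inequality, such views have total probability $1-o(1)$.

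Given the key, $\tau$ and $L$, the source is uniform on its type class. By (\ref{list}), each value of $J_0$ then has probability between $1/((1+\delta)M)$ and $1/((1-\delta)M)$. Up to total variation $o(1)$, we may therefore ignore the value of $J_0$ in computing the posterior of $(Z,L)$.

Given the key and $\tau$, the word $L_S$ is uniform with counts $\tau_S-\sigma_S$, and $\sigma_S$ is determined by $\Sigma_S$. So $L_S$ gives no further information about the key. The absence of an abort changes the law of the key given $\Sigma_S$ by at most $\sqrt\delta$ in total variation.

Changing a law on $\cX^s$ by $\eta\leq1/2$ in total variation changes its divergence from our reference measures by at most $h(\eta)+\eta s\log(|\cX|/p)$, provided both laws lie in the support of the reference. Hence each of the two changes above costs $o(1)$ per record. By (\ref{key}), any $s\leq t$ records of $Z$ outside $\cE$ contribute $s\cdot o(1)$ to the leakage.

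Finally, given the key, $\tau$ and $L_S$, the records of $L$ are drawn without replacement within each value of $x_S$. After at most $t\leq\sqrt\delta(n-m)$ draws, the remaining counts satisfy (\ref{left}) with $3\sqrt\delta$ in place of $2\sqrt\delta$. Each draw thus has probabilities at most $(1+o(1))P(x|x_S)$, and contributes $o(1)$. The chain rule gives $\lambda(A|v)\leq|A|\cdot o(1)$ for all $A$ of size at most $t$ that avoid the image of $\cE$ under $\pi_{J_0}$.
\end{IEEEproof}

\subsection{A Key for Every Source}

Let $r=\lceil\log m\rceil$, and identify $[m]$ with a subset of $\mathbb F_2^r$. Let $\RM(d)$ be the space of polynomial functions $\mathbb F_2^r\to\mathbb F_2$ of degree at most $d$. We use three standard facts \cite{MS}.
\begin{itemize}
\item[(i)] A uniform element of $\RM(d)$ has independent uniform values at any $2^d$ points, because the dual distance is $2^{d+1}$.
\item[(ii)] A Boolean function of polynomials of degrees $d_1,\ldots,d_j$ has degree at most $d_1+\cdots+d_j$.
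\item[(iii)] If $d\leq r/4$, then $\RM(d)$ has dimension at most $2^{rh(1/4)}=o(m)$.
\end{itemize}
Masking a product by a random polynomial of higher degree is familiar from secure computation \cite{BGW}. We apply this idea at every step of a shuffle.

\begin{lemma}\label{lem:shuffle}
For every source and $\delta>0$ there is a $c>0$ such that, for large $m$, some $(m,m^c,\delta)$-key is a key against all $S\subseteq[K]$.
\end{lemma}

\begin{IEEEproof}
\emph{The deck:} Take $N\geq2$ distinguishable cards in a fixed initial order. Each bears an element of $\cX$, and their empirical law $P'$ is close to $P$. The \emph{$S$-word} of an arrangement is the sequence of the $S$-components of its cards.

A \emph{round} designates two positions and swaps their cards if a control bit is $1$. A \emph{sweep} has one round for each pair of positions, and a \emph{batch} consists of $\rho$ sweeps.

Fix a small $\eta>0$. Suppose that the positions are partitioned into classes, that pairs within a class are swapped with probability $1/2$, and that other pairs are never swapped. A sweep is then one step of a random walk on the group of class-preserving permutations. Its law gives positive probability to the identity and to every transposition in the group, so the walk converges to the uniform law. Choose $\rho$ so that one batch comes within total variation $\eta$ of uniform, for every partition.

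The shuffle consists of $\beta$ batches, where
\begin{equation}
\big(1-2^{-\rho\binom N2}\big)^{\beta}\leq\delta^2. \label{batches}
\end{equation}
Its number of rounds, $\nu$, does not depend on $m$.

\emph{Key generation:} Put $d=\lfloor r/2^{\nu+2}\rfloor$ and $d_j=2^{j-1}d$. Draw independent uniform polynomials $a_j\in\RM(d_j)$ for $j=1,\ldots,\nu$. At each $z\in\mathbb F_2^r$, shuffle a copy of the deck with the control bits $a_1(z),\ldots,a_\nu(z)$. Let $Z(z)$ be the record on its final top card.

The seed $\Sigma_k$ lists the $\{k\}$-word of every deck after every round. At each $z$ this is a bounded number of bits. By (ii), each of them is a polynomial in $z$ of degree less than $2^\nu d\leq r/4$. By (iii), the seed can be written with $o(m)$ bits. Note that $\Sigma_S$ is precisely the history of all $S$-words.

\emph{Another way to sample the key:} Fix $S$. Draw $b_j\in\RM(d_j)$ and $u_j\in\RM(d)$, all uniform and independent. Let $f_j(z)=1$ if the two cards designated in round $j$ at $z$ have equal $S$-components, and let $f_j(z)=0$ otherwise. Define recursively
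\begin{equation}
a_j=b_j+f_ju_j. \label{mask}
\end{equation}
The bit $f_j(z)$ is a fixed function of $a_1(z),\ldots,a_{j-1}(z)$. By (ii),
\[
\deg(f_ju_j)\leq d_1+\cdots+d_{j-1}+d=d_j.
\]
So $a_j$ is uniform on $\RM(d_j)$ given the earlier rounds, and (\ref{mask}) produces the correct joint law.

If $f_j(z)=1$, round $j$ cannot change the $S$-word at $z$. If $f_j(z)=0$, its control bit is $b_j(z)$. By induction, $b=(b_1,\ldots,b_\nu)$ determines $\Sigma_S$ and all the $f_j$. Now condition on $b$. Each round with $f_j(z)=0$ is deterministic, and each round with $f_j(z)=1$ is a fair random swap, decided by $u_j(z)$. By (i), the decks at any $2^d$ points are conditionally independent.

\emph{Privacy:} Call $z$ \emph{mixed} if its $S$-word stays constant throughout some batch. This property is determined by $\Sigma_S$. It holds if $b_j(z)=0$ throughout some batch. By (\ref{batches}) and Markov's inequality, with probability at least $1-\delta$ the set $\cE$ of unmixed points of $[m]$ has size at most $\delta m$.

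During a batch with constant $S$-word, the deck performs the walk described above, with classes given by the $S$-components. It ends within $\eta$ of the uniform law on the arrangements having that $S$-word. Each later round carries the uniform law for the old $S$-word to the uniform law for the new one, and does not increase total variation. Given $b$, the record $Z(z)$ at a mixed point therefore has a law within $\eta$ of $P'(\cdot\,|Z_S(z))$. Its divergence from $P(\cdot\,|Z_S(z))$ is at most $\delta$ if $\eta$ and $P'-P$ are small enough.

By conditional independence, (\ref{key}) holds with $b$ in place of $\Sigma_S$ for all sets of at most $2^d$ mixed points. The reference law and $\cE$ depend only on $\Sigma_S$, so convexity of divergence gives (\ref{key}) itself.

\emph{Typicality:} For $S=\emptyset$ every point is mixed, so each $Z(z)$ has a law within $\eta$ of $P'$. These records are pairwise independent by (i). Chebyshev's inequality shows that $Z$ is typical with probability tending to one.

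Finally, $2^d\geq m^c$ for $c=2^{-\nu-3}$ and large $m$.
\end{IEEEproof}

\subsection{A Key without Exceptional Records}

\begin{lemma}\label{lem:lock}
For every source of full support and $\delta>0$ there is a $c>0$ such that, for large $m$, some $(m,m^c,\delta)$-key is a key against all single decoders, with $\cE=\emptyset$.
\end{lemma}

\begin{IEEEproof}
\emph{Key generation:} Take $N$, $P'$ and $\eta$ as before. Choose $\ell$ and a map $\phi$ from $\mathbb F_2^\ell$ to the permutations of $[N]$ that gives each permutation a probability in $[1-\eta,1+\eta]/N!$ on a uniform input.

At each point $z$, user $k$ starts with a fixed word of length $N$ whose type is the $k$th marginal of $P'$. In stage $j=1,\ldots,\nu$ it permutes this word by $\phi(s_{j,k}(z))$, where
\[
s_{j,k}=a_j+f_ju_{j,k}.
\]
Here $a_j\in\RM(d_j)^\ell$ and $u_{j,k}\in\RM(d)^\ell$ are uniform and independent, with
\[
d_j=(1+K\ell)^{j-1}d,\qquad d=\big\lfloor r/(4(1+K\ell)^\nu)\big\rfloor.
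\]
We put $f_1=1$. For $j>1$, we put $f_j(z)=0$ if the $K$ current words at $z$ have joint type $P'$, and $f_j(z)=1$ otherwise. Thus the users permute independently until they reach the joint type $P'$, and identically from then on.

Let $Z(z)$ consist of the first letters of the final words. It lies in $\cX$ because the support is full. Let $\Sigma_k=(s_{1,k},\ldots,s_{\nu,k})$, which has $o(m)$ bits by (iii).

\emph{Privacy:} The bit $f_j(z)$ is a fixed function of the earlier values $s_{j',k'}(z)$. By (ii),
\[
\deg f_j\leq K\ell(d_1+\cdots+d_{j-1})=d_j-d.
\]
For fixed $u=(u_{j,k})$, the map $(a_1,\ldots,a_\nu)\mapsto\Sigma_k$ is therefore a triangular bijection. So $\Sigma_k$ is uniform and independent of $u$. Also,
\[
s_{j,k'}=s_{j,k}+f_j(u_{j,k}+u_{j,k'}),
\]
so the process at $z$ is determined by $\Sigma_k(z)$ and $u(z)$. Given any value of $\Sigma_k$, the processes at any $2^d$ points are independent by (i).

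Under this conditioning, a stage with $f_j(z)=1$ gives the other users independent uniform inputs to $\phi$. It reaches the joint type $P'$ with probability at least $\gamma=((1-\eta)/N!)^{K}$. Given that it does, the other words are within total variation $O(\eta)$ of uniform among the tuples that have joint type $P'$ with the word of user $k$. Later stages apply known common permutations and preserve this property.

Hence, for every seed and every $z$, the law of $Z(z)$ is within $O(\eta)+(1-\gamma)^\nu$ of $P'(\cdot\,|Z_k(z))$. For small $P'-P$ and $\eta$, and a large constant $\nu$, this gives (\ref{key}) with $\cE=\emptyset$ and $t=2^d=m^{\Omega(1)}$.

\emph{Typicality:} The law of $Z_k(z)$ is within $\eta$ of the $k$th marginal of $P'$, so the law of $Z(z)$ is close to $P$. The pairs $(\Sigma_k(z),u(z))$ are pairwise independent over $z$, and Chebyshev's inequality applies again.
\end{IEEEproof}

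Lemmas \ref{lem:code} and \ref{lem:shuffle} prove part (a) of Theorem \ref{th1}. Lemmas \ref{lem:code} and \ref{lem:lock} prove part (b). In both cases we decrease $c$ to pass from $m$ to $n$.

\end{document}
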